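# Sharp confounding thresholds for stationary policy evaluation with a persistent hidden state

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much hidden confounding the $T^{-1}$ minimax rate for stationary policy evaluation can tolerate. In our model, an unknown behavior policy acts on the hidden state and a known target policy acts on a binary emission. Both policy kernels contract, and behavior action probabilities are bounded below. Rewards are bounded and conditionally independent of the next hidden state, and each action's transition matrix has determinant bounded away from zero. Emissions and rewards may be uninformative about the hidden state.

If the treatment probability differs by at most $\Gamma$ between two hidden states, the minimax mean-squared error from one stationary trajectory of length $T$ has order $T^{-1}+\Gamma^3T^{-1/2}$. The parametric rate therefore survives exactly when $\Gamma=O(T^{-1/6})$. With $d\ge3$ hidden states whose emission and reward profiles have comparable pairwise distances, it survives exactly when $\Gamma=O(T^{-1/2})$, and the order at fixed $\Gamma>0$ is $T^{-1/(2d-2)}$. Dropping the determinant bound or reward independence (for $d=2$), or comparability (for $d\ge3$), changes the order to $T^{-1}+\Gamma^2$.

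## 1 Introduction

This paper gives matching upper and lower bounds for stationary policy evaluation when a hidden state influences treatment assignment. The starting point is CausalSmith [2026], which proves that the minimax mean-squared error has order $T^{-1}$ when observed states, hidden states and actions are binary. That result needs no rank condition, so it holds however weakly the hidden state shows in the data. It does assume that actions are randomized given the observed state.

Proxy methods allow actions to depend on the hidden state, but they assume rank conditions. We ask whether the parametric rate can hold with neither randomization nor a rank condition on proxies.

We use the confounded model of Tennenholtz et al. [2020], with contraction, overlap and conditionally independent reward noise. We also require the hidden state to be persistent, meaning that the determinants of its transition matrices are bounded away from zero. Let $\Gamma$ bound the variation of the treatment probability across hidden states. For two hidden states, Theorem 1 shows that the minimax risk has order
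$$T^{-1}+\Gamma^3T^{-1/2}.$$
At fixed confounding the value can thus be estimated uniformly, but the optimal root-mean-squared error is $T^{-1/4}$. The parametric rate is lost once $\Gamma$ exceeds order $T^{-1/6}$. Ignoring the confounding produces a bias of order $\Gamma$, which is already too large beyond $T^{-1/2}$.

This extra tolerance is specific to two hidden states. For $d\ge3$ states whose emission and reward profiles have comparable pairwise distances, Theorem 2 puts the threshold at $T^{-1/2}$. It also gives the exact order $T^{-1/(2d-2)}$ at fixed confounding. Proposition 1 shows that the value ceases to be identified if reward independence, persistence or comparability is removed.

The main lower bound takes a binomial variable conditioned to be even or to be odd as the hidden state. The upper bounds use persistence to turn one trajectory into repeated measurements of a single hidden state. Sections 2–4 give the background, assumptions and results, Sections 5–6 interpret them, and the appendices contain the proofs.

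## 2 Related work

The closest randomized results are Hu and Wager [2023], for unrestricted finite hidden alphabets, and CausalSmith [2026], for the binary experiment. From the latter we borrow moment fitting and the idea of multiplying the characteristic polynomials of two competing models. Lemma 1(b) is its Lemma 1 in dimension $d$.

For confounded POMDPs, Tennenholtz et al. [2020] and Nair and Jiang [2021, Assumptions 2–4] identify policy values under full-rank conditions, building on Kuroki and Pearl [2014] and Miao et al. [2018]. Nair and Jiang [2021, Assumption 5 and Theorem 4] also use distinct reward probabilities to identify the hidden state. Shi et al. [2022] and Bennett and Kallus [2024] obtain root-$n$ estimators under conditions on bridge functions. Our classes contain models where the rank conditions fail, as well as models arbitrarily close to those. Weak proxies in static problems are studied by Wang et al. [2026] and Graham and Rotnitzky [2026]. We know of no earlier matching minimax bounds for the dynamic problem across these degeneracies.

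Sensitivity analysis bounds the confounding and reports an interval for the value [Kallus and Zhou, 2020]. Kausik et al. [2024, Theorem 1] show that a memoryless confounder causes an irreducible error linear in its strength. The part of Proposition 1 that removes persistence is a stationary version of their observation.

Moment matching gives squared Wasserstein error $n^{-1/(2d-1)}$ for $d$-component mixtures [Heinrich and Kahn, 2018; Wu and Yang, 2020]. Abraham et al. [2023] treat the parameters of two-state hidden Markov models near independence. Our target is a scalar causal value, and its exponent is different. Two further ingredients are standard: pairing a Bellman residual with an occupancy weight [Kallus and Uehara, 2022], and using a later treatment to detect confounding [Flanders et al., 2011].

## 3 Setup and assumptions

Laws are rows and functions are columns. We write $[f]$ for the diagonal matrix of $f$, and $\operatorname{osc}f=\max f-\min f$. The Dobrushin coefficient $\delta(P)$ is the largest total-variation distance between two rows of $P$. Fix
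$$d\ge2,\qquad 0<\gamma<\alpha<1,\qquad L>2,\qquad 0<\kappa\le 1/(d-1).$$
Positive constants $c,C$ depend only on these five numbers, and never on $T$ or $\Gamma\in[0,1]$.

We observe $(X_t,A_t,Y_t)\in\{0,1\}^2\times[0,1]$ for $t=1,\dots,T$. The hidden state $H_t$ takes $d$ values. The target policy $e(a\mid x)$ is known, and the other components of the model are unknown.

**Assumption 1 (Hidden-state assignment).** Given the full past and $H_t=h$, the variables $X_t$ and $A_t$ are independent, with $\Pr(X_t=1)=o(h)$ and $\Pr(A_t=a)=b_a(h)$. Given also $X_t$ and $A_t=a$, the law of $(Y_t,H_{t+1})$ depends only on $(h,a)$. Its reward mean is $r_a(h)$ and its transition law is $P_a(h,\cdot)$.

Call $\sigma(h)=(o(h),r_0(h),r_1(h))$ the *signature* of $h$. For $s=(s_*,s_0,s_1)\in[0,1]^3$, put
$$\bar e_a(s)=e(a\mid0)(1-s_*)+e(a\mid1)s_*,\qquad \bar r(s)=\sum_a\bar e_a(s)s_a .$$
The polynomial $\bar r$ is 2-Lipschitz in the maximum norm. With $e_a=\bar e_a\circ\sigma$, define
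$$M_a=[b_a]P_a,\qquad P_b=M_0+M_1,\qquad P_e=\sum_a[e_a]P_a,\qquad r_e=\bar r\circ\sigma .$$

**Assumption 2 (Contraction and stationary start).** Both $\delta(P_b)$ and $\delta(P_e)$ are at most $\alpha$. Their stationary laws are denoted $\pi$ and $\pi_e$, and $H_1\sim\pi$.

**Assumption 3 (Overlap and bounded confounding).** For both actions $b_a\ge1/L$, and $\operatorname{osc}b_1\le\Gamma$.

At $\Gamma=0$ the actions are randomized. The next three conditions make the value identifiable when $\Gamma>0$.

**Assumption 4 (Independent reward noise).** Given $(H_t,A_t)$, the variables $Y_t$ and $H_{t+1}$ are independent.

**Assumption 5 (Persistence).** For both actions, $|\det P_a|\ge\gamma^{d-1}$.

**Assumption 6 (Comparable signatures).** Let $u=\max_{h,h'}\|\sigma(h)-\sigma(h')\|_\infty$. Then $\|\sigma(h)-\sigma(h')\|_\infty\ge\kappa u$ whenever $h\ne h'$.

Assumption 6 is automatic for $d=2$. For larger $d$ it holds, for example, when the signature is affine in an ordinal level $h\in\{1,\dots,d\}$. The scale $u$ may be arbitrarily small or zero.

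**Definition 1 (Class, value and risk).** The class $\mathcal M^{(d)}(\Gamma)$ consists of all experiments satisfying Assumptions 1–6. The target value is $\theta=\pi_er_e$. The minimax risk is
$$R_T^{(d)}(\Gamma)=\inf_{\tilde\theta}\ \sup_{\mathcal M^{(d)}(\Gamma)}\mathbb E(\tilde\theta-\theta)^2,$$
where estimators may use the observed trajectory, $e$, $\Gamma$ and the five fixed parameters.

## 4 Main results

Throughout, $w=4d^2$ and $T\ge2w$.

**Definition 2 (Window moments).** The vector $m$ lists the numbers
$$\mathbb E\prod_{t=1}^{\ell}\mathbf 1\{A_t=a_t\}X_t^{i_t}Y_t^{j_t},\qquad \ell\le w,\quad a_t,i_t,j_t\in\{0,1\}.$$
The vector $\hat m$ averages the same products over the starting times $1,\dots,T-w+1$.

**Algorithm 1 (Window-moment fit).** The inputs are $\hat m$, $T$, $e$ and a class of experiments.

1. Fix a finite list of members of the class, with target policy $e$, whose moment vectors form a $T^{-1/2}$-net in the maximum norm for all such moment vectors.
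2. Select the first listed experiment whose moment vector is closest to $\hat m$.
3. Output its target value $\hat\theta$.

Applied to the relevant class, this estimator attains every upper bound below.

**Theorem 1 (Binary minimax rate).** Under Assumptions 1–5 with $d=2$, for all $\Gamma\in[0,1]$,
$$c\Big(\frac1T+\frac{\Gamma^3}{\sqrt T}\Big)\le R_T^{(2)}(\Gamma)\le C\Big(\frac1T+\frac{\Gamma^3}{\sqrt T}\Big).$$
In particular, $R_T^{(2)}(\Gamma_T)=O(T^{-1})$ if and only if $\Gamma_T=O(T^{-1/6})$.

**Theorem 2 (Larger hidden alphabets).** Under Assumptions 1–6 with $d\ge3$, for all $\Gamma\in[0,1]$,
$$\frac cT\max\Big\{1,\ (T\Gamma^2)^{\frac{d-2}{d-1}},\ (T\Gamma^{4d-2})^{\frac{2d-3}{2d-2}}\Big\}\le R_T^{(d)}(\Gamma)\le C\min\Big\{\frac1T+\Gamma^2,\ T^{-\frac1{2d-2}}\Big\}.$$
Consequently:

- For fixed $\Gamma>0$, the minimax risk has order $T^{-1/(2d-2)}$.
- $R_T^{(d)}(\Gamma_T)=O(T^{-1})$ if and only if $\Gamma_T=O(T^{-1/2})$.

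All lower bounds come from the following family, in which the target policy always treats.

**Definition 3 (Refresh family).** Let $\lambda=(\alpha+\gamma)/2$. The ingredients are a law $\pi$, a stochastic matrix $B$ with $\pi B=\pi$, functions $z,f$ with values in $[-1,1]$, and amplitudes $u,v\in[0,1/2]$.

Draw $H_1\sim\pi$. At each epoch, $X_t$ is an independent fair bit, and $Y_t$ is Bernoulli with mean $\{1+uz(H_t)\}/2$. The action and next state are generated by an independent unobserved coin:

- With probability $\lambda$, the action is fair and $H_{t+1}\sim B(H_t,\cdot)$.
- With probability $1-\lambda$, a *refresh* occurs. Then $\Pr(A_t=1)=\{1+vf(H_t)\}/2$, and $H_{t+1}$ is a fresh draw from $\pi$.

The target policy is $e(1\mid x)=1$. In the notation of Section 3,
$$M_a(h,h')=\tfrac12\big\{\lambda B(h,h')+(1-\lambda)\big(1+(2a-1)vf(h)\big)\pi(h')\big\}.\tag{1}$$

For Theorem 1 we take $B=I$ and $f=z$. One experiment has $z\in\{-1,\frac13\}$ with probabilities $(\frac14,\frac34)$, and the other is its mirror image. Their window laws differ at order $u^2v$ when $u\le v$, while their values differ at order $uv^2$. Setting $u^2v\asymp T^{-1/2}$ gives a squared value gap of order $v^3T^{-1/2}$.

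**Proposition 1 (Each structural condition is needed).** Under Assumptions 1–3 alone, the minimax risk is at most $C(T^{-1}+\Gamma^2)$. It is at least $c(T^{-1}+\Gamma^2)$ over each of the following classes:

- $\mathcal M^{(2)}(\Gamma)$ with Assumption 4 omitted;
- $\mathcal M^{(2)}(\Gamma)$ with Assumption 5 omitted;
- $\mathcal M^{(d)}(\Gamma)$, for $d\ge3$, with Assumption 6 omitted.

When $\Gamma>0$, each of these classes contains two experiments with the same observed law and different values.

## 5 Discussion

Two features are needed for the slow rates. The first is proximity to rank deficiency. On the subclass where the signature diameter is at least $u_*>0$, inequality (6) below gives risk at most $C/(Tu_*^{4d-6})$. The second is feedback from treatment to the hidden state. If $P_0=P_1$, then $\theta=\pi(\bar r\circ\sigma)$, and Lemmas 2 and 3 give risk at most $C/T$ on that subclass, for all $d$ and $\Gamma$.

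The two thresholds differ because of the first-order confounding bias. With two hidden states, the effects of the state on rewards and on actions are both multiples of one contrast. Their product can then be read from the dependence between rewards and later actions. With three or more states, assignment can depend on a contrast that rewards reveal only at higher order, although that contrast still drives later rewards. Lemma 6(c) constructs such a pair.

The seven weighted moments of CausalSmith [2026] do not detect the bias. Take the binary pair above with $u$ fixed and $v\asymp\Gamma$, and supply the marginal propensity $1/2$. Since $\pi M_1=\pi/2$, every weighted moment equals
$$\tfrac12\{1+(1-\lambda)uv\,\pi(z^2)\}>\tfrac12 .$$
By (11) and Jensen's inequality, $\theta<1/2$. The stable-grid estimator of that paper converges to the common moment value, so its asymptotic bias has order $\Gamma$.

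## 6 Limitations and future work

For $d\ge3$, we determine the parametric threshold and the rate at fixed $\Gamma$, but the bounds do not match when $\Gamma$ tends to zero more slowly than $T^{-1/2}$.

Our model restricts the observed state to be an emission: it does not affect behavior actions, rewards or transitions. The class therefore does not contain every four-state experiment of CausalSmith [2026]. The lower bounds are witnessed by the always-treat policy and an uninformative emission, and a particular target policy may be easier to evaluate.

Algorithm 1 needs the class parameters, including $\Gamma$, and we make no claim about its running time. Adaptation to $\Gamma$ and the sharp dependence of the constants on the fixed parameters remain open.

# Appendices

## A Proofs and verification scope

Primes denote a second experiment with the same target policy. We write $\varepsilon=\|m-m'\|_\infty\le1$. The proofs are conventional and have not been machine-checked.

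### A.1 Stationary laws and latent moments

**Lemma 1 (Stationary projection).** Under Assumptions 1–3:

(a) $\pi_e\le C\pi$ coordinatewise.

(b) $|\theta-\theta'|\le C\max_{0\le k\le 2d-2}|\pi P_e^kr_e-\pi'P_e'^kr_e'|$.

*Proof.* Let $q$ be the characteristic polynomial of $P_e$ acting on zero-sum rows. It is monic of degree $d-1$, and contraction puts its roots in the disc of radius $\alpha$. Hence $q(1)\ge(1-\alpha)^{d-1}$, and its absolute coefficients sum to at most $2^{d-1}$. Cayley–Hamilton gives $(\pi-\pi_e)q(P_e)=0$, that is,
$$\pi q(P_e)=q(1)\pi_e .$$
Since $e_a\le Lb_a$, we have $P_e\le LP_b$ entrywise. Thus $\pi P_e^k\le L^k\pi$, which proves (a).

For (b), let $q'$ be the corresponding polynomial of the second experiment. Then $\pi(qq')(P_e)r_e=q(1)q'(1)\theta$ and $\pi'(qq')(P_e')r_e'=q(1)q'(1)\theta'$. Subtract, and expand $qq'$. ∎

Put $\Sigma_*=[o]$ and $\Sigma_a=[r_a]$. A *latent moment* is a number $\pi W\mathbf 1$, where $W$ is a product of at most $2d$ letters from $\{M_0,M_1,\Sigma_*,\Sigma_0,\Sigma_1\}$.

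**Lemma 2 (Repeated measurements from persistence).** Under Assumptions 1–5, corresponding latent moments of two experiments differ by at most $C\varepsilon$.

*Proof.* By Assumptions 1 and 4, the window moments equal
$$\pi\prod_t\big(\Sigma_*^{i_t}\Sigma_{a_t}^{j_t}M_{a_t}\big)\mathbf 1 .$$
The polynomial $\det(xI-M_a)\det(xI-M_a')$ annihilates both $M_a$ and $M_a'$. Its roots lie in the closed unit disc, and its constant term has modulus at least $(L^{-d}\gamma^{d-1})^2$. Dividing by that term yields coefficients with $\sum_j|c_{a,j}|\le C$ such that
$$I=\sum_{j=1}^{2d}c_{a,j}M_a^j=\sum_{j=1}^{2d}c_{a,j}M_a'^j .$$
In both experiments, with the same coefficients,
$$\Sigma_a=\sum_jc_{a,j}(\Sigma_aM_a)M_a^{j-1},\qquad \Sigma_*=\sum_jc_{0,j}(\Sigma_*M_0)M_0^{j-1}.$$
Substitution expresses a latent moment as a bounded linear combination of window moments of length at most $4d^2$. The combination is the same for both experiments. ∎

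**Lemma 3 (Accuracy of the fit).** For any class satisfying Assumptions 1–3, the discrepancy $\varepsilon$ between the true experiment and the one selected by Algorithm 1 satisfies $\mathbb E\varepsilon^2\le C/T$.

*Proof.* Let $\Phi_t\in[0,1]$ be a window product starting at time $t$, and take $t'\ge t+w$. Given the history up to $H_{t+w}$, the mean of $\Phi_{t'}$ is $(P_b^{t'-t-w}g)(H_{t+w})$ for some $[0,1]$-valued $g$. This function has oscillation at most $\alpha^{t'-t-w}$, so
$$|\operatorname{Cov}(\Phi_t,\Phi_{t'})|\le\alpha^{t'-t-w}.$$
The remaining covariances are at most one in modulus. Each coordinate of $\hat m$ is therefore unbiased with variance at most $C/T$, and there are at most $C$ coordinates. Finally, the selection rule gives $\varepsilon\le2\|\hat m-m\|_\infty+T^{-1/2}$. ∎

### A.2 The value moduli

**Lemma 4 (Value moduli).**

(a) Under Assumptions 1–3, $|\theta-\theta'|\le C(\varepsilon+\Gamma)$.

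(b) In $\mathcal M^{(d)}(\Gamma)$, $|\theta-\theta'|\le C\varepsilon^{1/(2d-2)}$.

(c) In $\mathcal M^{(2)}(\Gamma)$, $|\theta-\theta'|\le C(\varepsilon+\Gamma^{3/2}\varepsilon^{1/2})$.

*Proof.*

**1. Part (a).** Put $\beta_a=\pi b_a\ge1/L$. This is a window moment, so
$$|b_a-\beta_a|\le\Gamma,\qquad |b_a'-\beta_a|\le\Gamma+\varepsilon.\tag{2}$$
For $k\le2d-2$, consider the mean of $Y_{k+1}\prod_{t\le k+1}e(A_t\mid X_t)/\beta_{A_t}$, using the same $\beta_a$ in both experiments. It is a bounded linear combination of window moments, so the two means differ by at most $C\varepsilon$.

In the first experiment this mean equals
$$\pi\Big(\sum_a[e_ab_a/\beta_a]P_a\Big)^k\sum_a e_ab_ar_a/\beta_a ,$$
which by (2) is within $C(\Gamma+\varepsilon)$ of $\pi P_e^kr_e$. The same holds in the second experiment. Now apply Lemma 1(b).

**2. Interpolation.** For a polynomial $F$ in $s$, let $|F|_1$ be the sum of its absolute coefficients. This norm is submultiplicative.

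Suppose the signature diameter $u$ is positive. For $h\ne h'$, choose a coordinate $i$ with $|\sigma_i(h)-\sigma_i(h')|\ge\kappa u$, and put
$$\Lambda_{hh'}(s)=\frac{s_i-\sigma_i(h')}{\sigma_i(h)-\sigma_i(h')}.$$
For any function $g$ of the hidden state, the polynomial
$$\tilde g=g(1)+\sum_h\{g(h)-g(1)\}\prod_{h'\ne h}\Lambda_{hh'}$$
satisfies
$$\tilde g\circ\sigma=g,\qquad \deg\tilde g\le d-1,\qquad |\tilde g|_1\le\|g\|_\infty+Cu^{1-d}\operatorname{osc}g.\tag{3}$$

**3. A residual identity.** In the primed experiment, define
$$V'=\sum_{j\ge0}(P_e'^jr_e'-\theta'),\qquad Q_a'=r_a'-\theta'+P_a'V'.$$
Then $\sum_ae_a'Q_a'=V'$. Since $\operatorname{osc}r_e'\le2u'$, contraction gives $\|Q_a'\|_\infty\le C$ and $\operatorname{osc}Q_a'\le Cu'$.

Let $\tilde Q_a$ interpolate $Q_a'$ at the primed signatures. By (3), $|\tilde Q_a|_1\le Cu'^{\,2-d}$ when $u'>0$. When $u'=0$, the function $Q_a'$ is constant and we take $\tilde Q_a$ constant. Thus $|\tilde Q_a|_1\le C$ in all cases if $d=2$. Put
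$$U_a(s)=s_a-\theta'-\tilde Q_a(s),\qquad \tilde V=\sum_a\bar e_a\tilde Q_a .$$
These polynomials have degrees at most $d-1$ and $d$. In the unprimed experiment, define
$$\psi_a=U_a\circ\sigma+P_a(\tilde V\circ\sigma),\qquad g_a=b_a\psi_a=[U_a\circ\sigma]M_a\mathbf 1+M_a[\tilde V\circ\sigma]\mathbf 1.\tag{4}$$
With the same polynomials, both expressions vanish identically in the primed experiment. Moreover,
$$\sum_ae_a\psi_a=r_e-\theta'+(P_e-I)(\tilde V\circ\sigma).$$
Integrating against $\pi_e$ gives
$$\theta-\theta'=\sum_a\pi_e[\phi_a]g_a,\qquad \phi_a=e_a/b_a\in[0,L].\tag{5}$$

**4. Part (b).** First suppose $u,u'>0$. By Lemma 1(a), $\pi_e[\phi_a]=\pi[\omega_a]$ for a function $0\le\omega_a\le C$. By (3), $\omega_a$ is a polynomial in $\sigma$ of degree at most $d-1$ and norm at most $Cu^{1-d}$.

Hence (4) and (5) express $\theta-\theta'$ as a linear combination of latent moments, with absolute coefficients summing to at most $Cu^{1-d}u'^{\,2-d}$. The same combination of primed latent moments is zero. Lemma 2 gives
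$$|\theta-\theta'|\le C\varepsilon\,u^{1-d}u'^{\,2-d}.\tag{6}$$

For a second bound, assume by symmetry that $u'\le u$, and put $s^0=\sigma'(1)$. The mean of $\|\sigma'-s^0\|_2^2$ under $\pi'$ is at most $3u'^2$. By Lemma 2, the mean of $\|\sigma-s^0\|_2^2$ under $\pi$ is at most $3u'^2+C\varepsilon$. Lemma 1(a), Cauchy–Schwarz and the Lipschitz bound on $\bar r$ then put both $\theta$ and $\theta'$ within $C(u'+\sqrt\varepsilon)$ of $\bar r(s^0)$.

Use this bound when $u'\le\varepsilon^{1/(2d-2)}$, and use (6) otherwise.

**5. Part (c): reduction to one term.** Now $d=2$. Write
$$\Delta g=g(2)-g(1),\qquad p=\pi(1)\pi(2),\qquad v=|\Delta b_1|\le\Gamma .$$
For a row $\mu$, put $\tau(\mu)=\mu(2)\pi(1)-\mu(1)\pi(2)$. Direct calculation gives
$$\mu g=(\mu\mathbf 1)\pi g+\tau(\mu)\Delta g,\qquad \tau(\pi[g])=p\Delta g.\tag{7}$$
The polynomials in (4) have bounded norms, so Lemma 2 gives $|\pi Wg_a|\le C\varepsilon$ when $W$ is the identity or a single letter. Applying (7) to these six choices yields
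$$|\pi g_a|\le C\varepsilon,\qquad \big\{|\tau(\pi M_0)|+|\tau(\pi M_1)|+pu\big\}|\Delta g_a|\le C\varepsilon.\tag{8}$$

We next bound $\tau(\pi_e[\phi_a])$. We have $|\Delta\phi_a|\le Lu+L^2v$, and
$$\pi[\phi_a]=(\pi\phi_a)\pi+p\Delta\phi_a\,(-1,1).$$
Since $P_e=\sum_a[\phi_a]M_a$, it follows that $|\tau(\pi P_e)|\le CE$, where
$$E=|\tau(\pi M_0)|+|\tau(\pi M_1)|+pu+pv .$$
Also $\tau(\pi P_e)=(1-\det P_e)\tau(\pi_e)$ and $|\det P_e|\le\alpha$, so $|\tau(\pi_e)|\le CE$. Because $\pi_e-\pi=\tau(\pi_e)(-1,1)$,
$$|\tau(\pi_e[\phi_a])|\le p|\Delta\phi_a|+L|\tau(\pi_e)|\le CE .$$
Insert this in (5), and use (7) and (8). With $G=pv\max_a|\Delta g_a|$, we obtain
$$|\theta-\theta'|\le C(\varepsilon+G),\qquad uG\le C\Gamma\varepsilon.\tag{9}$$

**6. Part (c): using the later action.** For a polynomial $F$ and $W\in\{I,M_0,M_1\}$, set
$$\Xi(F,W)=\det\begin{pmatrix}\pi W\mathbf 1&\pi WM_1\mathbf 1\\ \pi[F\circ\sigma]W\mathbf 1&\pi[F\circ\sigma]WM_1\mathbf 1\end{pmatrix}.$$
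The matrix is a product of three factors: the matrix with rows $\pi$ and $\pi[F\circ\sigma]$, then $W$, then the matrix with columns $\mathbf 1$ and $b_1$. Hence
$$\Xi(F,W)=p\,\Delta(F\circ\sigma)\,\det W\,\Delta b_1 .$$
Let $n_a=b_a(1)b_a(2)\ge L^{-2}$, so that $\det M_a=n_a\det P_a$. Since $\Delta(P_ag)=\det P_a\,\Delta g$,
$$p\,\Delta b_1\,\Delta\psi_a=\Xi(U_a,I)+\frac{\Xi(\tilde V,M_a)}{n_a}.$$
The primed version of the right side is zero. We compare the two versions using three facts:

- The entries of both determinants are bounded combinations of latent moments. By Lemma 2, each determinant changes by at most $C\varepsilon$.
- By (2), $|n_a-n_a'|\le C(\Gamma+\varepsilon)$.
- The polynomial $\tilde V$ is $C$-Lipschitz on the cube, so $|\Xi(\tilde V,M_a)|\le C\Gamma u$.

Subtracting gives $pv|\Delta\psi_a|\le C(\varepsilon+\Gamma^2u)$.

By the first bound in (8), a convex combination of $\psi_a(1)$ and $\psi_a(2)$ has modulus at most $C\varepsilon$. Hence $|\Delta g_a|\le2\|\psi_a\|_\infty\le2|\Delta\psi_a|+C\varepsilon$, and
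$$G\le C(\varepsilon+\Gamma^2u).$$
Multiplying by $G$ and using (9) gives $G^2\le C\varepsilon G+C\Gamma^3\varepsilon$. Therefore $G\le C(\varepsilon+\Gamma^{3/2}\varepsilon^{1/2})$, which proves (c). ∎

### A.3 The refresh family

In this subsection, $u$ and $v$ are the amplitudes of Definition 3. The ingredients $(\pi,B,z,f)$ will depend only on the fixed parameters.

**Lemma 5 (Membership and divergence).** There are constants $u_0,v_0\in(0,1/2]$ with the following properties.

(a) If $\det B>(\gamma/\lambda)^{d-1}$ and $v\le v_0\Gamma$, the refresh experiment satisfies Assumptions 1–5. It satisfies Assumption 6 if $z$ is constant or takes $d$ equally spaced values.

(b) Consider two refresh experiments with the same $u\le u_0$ and the same $v$. For each, let $(\bar H_i)$ be the stationary chain with law $\pi$ and kernel $B$, and put $Z_S=\prod_{i\in S}z(\bar H_i)$. Suppose that, for every $\ell\ge1$ and $S\subseteq\{1,\dots,\ell\}$:

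- the two values of $\mathbb EZ_S$ agree when $|S|<j$;
- the two values of $\mathbb E\{Z_Sf(\bar H_\ell)\}$ agree when $|S|<k$.

Here $j,k\in\{1,\dots,2d\}\cup\{\infty\}$. Then the observed trajectory laws satisfy
$$\mathrm{KL}\le CT(u^{2j}+v^2u^{2k}),$$
where a term with infinite exponent is zero.

*Proof.*

**1. Membership.** Assumptions 1 and 4 hold by construction. By (1),
$$b_a=\tfrac12\{1+(2a-1)(1-\lambda)vf\},\qquad P_b=\lambda B+(1-\lambda)\mathbf 1\pi .$$
Thus $\operatorname{osc}b_1\le v$, $\pi P_b=\pi$ and $\delta(P_b)\le\lambda<\alpha$. On functions of mean zero under $\pi$, the matrix $P_b$ acts as $\lambda B$. Hence $\det P_b=\lambda^{d-1}\det B>\gamma^{d-1}$.

At $v=0$ we have $P_0=P_1=P_b$ and $b_a=1/2>1/L$. By continuity, overlap, contraction and persistence all hold for small $v$. The claim about Assumption 6 follows from $\kappa\le1/(d-1)$.

**2. Independent blocks.** Revealing the refresh times can only increase the divergence, and these times have the same law in both experiments. They cut the trajectory into conditionally independent blocks, each ending at a refresh or at time $T$.

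In a block of length $\ell$, the emissions and all actions but the last are independent fair bits. Let $\xi_1,\dots,\xi_\ell\in\{-1,1\}$ be the reward signs, and let $\xi_0$ be the sign of the last action. Their density relative to the uniform law is
$$D(\xi)=\mathbb E\Big[\{1+v\xi_0f(\bar H_\ell)\}\prod_{i=1}^\ell\{1+u\xi_iz(\bar H_i)\}\Big]\ge\tfrac12(1-u)^\ell .$$
For an unfinished final block, replace $v$ by zero.

**3. Summing the divergences.** Parseval's identity on the cube gives
$$\|D-D'\|_2^2\le4\sum_{|S|\ge j}u^{2|S|}+4v^2\sum_{|S|\ge k}u^{2|S|}\le4\ell^{2d}(1+u^2)^\ell(u^{2j}+v^2u^{2k}).$$
The block's Kullback–Leibler divergence is at most its $\chi^2$ divergence, which is at most $2(1-u)^{-\ell}\|D-D'\|_2^2$. The expected number of blocks of length $\ell$ is at most $T\lambda^{\ell-1}$. Choose $u_0$ so that $\lambda(1+u_0^2)/(1-u_0)<1$, and sum over $\ell$. ∎

**Lemma 6 (Testing pairs).** After decreasing $v_0$ if necessary, the following pairs exist for $0<u\le u_0$ and $0<v\le v_0\Gamma$. Pair (a) also exists when $\Gamma=0$.

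| Pair | Class | Value gap | KL at most |
|---|---|---|---|
| (a) | $\mathcal M^{(d)}(\Gamma)$ | $u$ | $CTu^2$ |
| (b) | $\mathcal M^{(d)}(\Gamma)$, with $u\le v$ | $\ge cuv^{2d-2}$ | $CTv^2u^{4d-4}$ |
| (c) | $\mathcal M^{(d)}(\Gamma)$, with $d\ge3$ | $\ge cuv$ | $CTv^2u^{2d-2}$ |
| (d) | Assumptions 1–5, with $d\ge3$ | $\ge cuv$ | $0$ |

*Proof.*

**1. Pair (a).** Take $B=I$, uniform $\pi$, zero confounding amplitude, $f=0$, and $z\equiv1$ or $z\equiv-1$. The values are $(1\pm u)/2$. Lemma 5 applies with $j=1$ and $k=\infty$.

**2. Pair (b): matching moments.** Let $n=2d-1$ and $z_i=-1+2i/n$ for $0\le i\le n$. The hidden states are the even indices in the first experiment and the odd indices in the second. Each has $d$ states, with
$$\pi_\pm(i)=2^{1-n}\binom ni,\qquad B=I,\qquad f(i)=z(i)=z_i .$$
For any function $g$,
$$\pi_+g(z)-\pi_-g(z)=2^{1-n}\sum_{i=0}^n(-1)^i\binom ni g(z_i).\tag{10}$$
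This finite difference vanishes on polynomials of degree below $n$. Lemma 5 therefore applies with $j=2d-1$ and $k=2d-2$, giving the divergence bound when $u\le v$. The two means of $z$ agree and, by symmetry, average to zero. Hence $\pi_\pm z=0$.

**3. Pair (b): the value gap.** Under the target policy, state $h$ is redrawn from $\pi$ with probability
$$\varrho(h)=\frac{(1-\lambda)(1+vz(h))}{1+(1-\lambda)vz(h)},$$
and otherwise stays in place. Thus $\pi_e$ is proportional to $\pi/\varrho$:
$$\pi_e(h)=\frac{\pi(h)}N\cdot\frac{1+(1-\lambda)vz(h)}{1+vz(h)},\qquad N=1-\lambda+\lambda\,\pi\Big(\frac1{1+vz}\Big)\le2 .$$
Since $\pi z=0$, the mean of $1+vz$ under $\pi_e$ is $1/N$. Consequently,
$$\theta=\frac12+\frac u{2v}\Big(\frac1N-1\Big).\tag{11}$$
Apply (10) together with the partial-fraction identity
$$\sum_{i=0}^n(-1)^i\binom ni\frac1{x+iy}=\frac{n!\,y^n}{\prod_{i=0}^n(x+iy)},$$
at $x=1-v$ and $y=2v/n$. This gives
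$$N_+-N_-=\frac{2\lambda\,n!\,(v/n)^n}{\prod_i(1+vz_i)}\ge2\lambda\,n!\,(v/n)^n,$$
because pairing $z_i$ with $-z_i$ shows that the product is at most one. By (11), the value gap is at least $\lambda\,n!\,uv^{n-1}/(4n^n)$.

**4. Pairs (c) and (d): construction.** We use functions $z,\chi$ with values in $[-1,1]$.

For (c), index the states by $0\le i\le d-1$ and take
$$\pi(i)=2^{1-d}\binom{d-1}i,\qquad z(i)=-1+\frac{2i}{d-1},\qquad \chi(i)=(-1)^i .$$
Then $\pi\{\chi g(z)\}=0$ for every polynomial $g$ of degree at most $d-2$.

For (d), take uniform $\pi$ on $\{1,\dots,d\}$ and
$$z(h)=\mathbf 1\{h\le2\}-2/d,\qquad \chi(h)=\mathbf 1\{h=1\}-\mathbf 1\{h=2\}.$$
Then $\pi\{\chi g(z)\}=0$ for every $g$.

In both cases $\pi z=\pi\chi=\pi(\chi z)=0$. Therefore
$$B(h,h')=(1-\eta)\mathbf 1\{h=h'\}+\eta\,\pi(h')\{1+\chi(h)z(h')\}$$
is stochastic and preserves $\pi$. Fix $\eta\in(0,1)$ small enough that $\det B>(\gamma/\lambda)^{d-1}$. The two experiments have $f=\chi$ and $f=-\chi$, and are otherwise identical.

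**5. Pairs (c) and (d): divergence.** Whenever $\pi\{\chi g(z)\}=0$,
$$\pi[g(z)]B=(1-\eta)\pi[g(z)]+\eta\{\pi g(z)\}\pi .$$
Suppose that $|S|\le d-2$ in case (c), or that $S$ is arbitrary in case (d). By induction along the chain, the row $h\mapsto\mathbb E(Z_S\mathbf 1\{\bar H_\ell=h\})$ equals $\pi[g(z)]$ for a polynomial $g$ of degree at most $|S|$. It therefore integrates $\chi$ to zero.

Lemma 5 applies with $j=\infty$, and with $k=d-1$ in case (c) and $k=\infty$ in case (d).

**6. Pairs (c) and (d): the value gap.** Let $\Theta(t)=\pi_ez$ when $vf=t\chi$. This is a smooth function near zero. By (1), the derivative of $P_1$ at $t=0$ is $(1-\lambda)(\chi\pi-[\chi]P_b)$. Differentiating $\pi_eP_1=\pi_e$, and using $\pi\chi=\pi z=0$, gives
$$\Theta'(0)=-(1-\lambda)\sum_{i\ge1}\pi[\chi]P_b^iz .$$
With $\nu=\lambda(1-\eta)$, we have $P_b\chi=\nu\chi$ and $P_bz=\nu z+\lambda\eta\,\pi(z^2)\chi$. Thus
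$$P_b^iz=\nu^iz+i\nu^{i-1}\lambda\eta\,\pi(z^2)\chi,$$
and
$$\Theta'(0)=-\frac{(1-\lambda)\lambda\eta\,\pi(z^2)\,\pi(\chi^2)}{(1-\nu)^2}\ne0 .$$
For small enough $v_0$, the value gap $\frac u2|\Theta(v)-\Theta(-v)|$ is at least $cuv$. ∎

## B Proofs of the main results

We use the two-point method [Tsybakov, 2009, Chapter 2]. If two observed laws have $\mathrm{KL}\le1/2$, Pinsker's inequality bounds their total-variation distance by $1/2$. Every estimator then errs by at least half the value gap with probability at least $1/4$ in one of the two experiments. Hence its maximal risk is at least
$$(\text{value gap})^2/16.\tag{12}$$

**Proof of Theorems 1 and 2.**

**1. Upper bounds.** Apply Lemma 4 to the true and fitted experiments, square, and take expectations. By Lemma 3 and Jensen's inequality, $\mathbb E\varepsilon^x\le CT^{-x/2}$ for $0<x\le2$. Parts (a), (b) and (c) of Lemma 4 give, respectively,
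$$C(T^{-1}+\Gamma^2),\qquad CT^{-1/(2d-2)},\qquad C(T^{-1}+\Gamma^3T^{-1/2}).$$

**2. The parametric lower bound.** Below, $c_0\le u_0$ is a sufficiently small constant. Lemma 6(a) with $u=c_0T^{-1/2}$, together with (12), gives $R_T^{(d)}(\Gamma)\ge c/T$.

**3. The binomial lower bound.** Put $v=v_0\Gamma$ and $k=2d-2$. If $Tv^{2k+2}\ge1$, take $u=c_0(Tv^2)^{-1/(2k)}$, which is at most $v$. Lemma 6(b) gives $\mathrm{KL}\le Cc_0^{2k}\le1/2$. By (12),
$$R_T^{(d)}(\Gamma)\ge cu^2v^{2k}\ge\frac cT\,(T\Gamma^{4d-2})^{\frac{2d-3}{2d-2}} .$$
If $Tv^{2k+2}<1$, the final expression is at most a constant times $T^{-1}$, so Step 2 gives the same conclusion after decreasing $c$. For $d=2$ the bound is $c\Gamma^3T^{-1/2}$. This completes Theorem 1.

**4. The threshold for $d\ge3$.** If $Tv^2\ge1$, take $u=c_0(Tv^2)^{-1/(2d-2)}$ in Lemma 6(c). Again $\mathrm{KL}\le1/2$, so
$$R_T^{(d)}(\Gamma)\ge cu^2v^2\ge\frac cT\,(T\Gamma^2)^{\frac{d-2}{d-1}} .$$
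Step 2 covers $Tv^2<1$. Both consequences in Theorem 2 follow by comparing these lower bounds with Step 1. ∎

**Proof of Proposition 1.**

**1. Common bounds.** Lemmas 3 and 4(a) give the upper bound. Each listed class contains $\mathcal M^{(d)}(\Gamma)$, so its risk is at least $c/T$. By (12), it remains to find, for $\Gamma>0$, two experiments with equal observed laws and value gap at least $c\Gamma$. Put $v=v_0\Gamma$.

**2. Omitting Assumption 6.** Use Lemma 6(d) with $u=u_0$.

**3. Omitting Assumption 4 or 5.** Use the refresh dynamics on $\{-1,1\}$, with uniform $\pi$, $B=I$ and $f(h)=h$. In the first experiment all rewards are independent fair bits, so $\theta=1/2$.

In the second experiment, rewards are independent fair bits except at refreshes. At a refresh from state $h$ with action $a$, the reward is Bernoulli with mean
$$\tfrac12+\tfrac14\{h-(2a-1)v\}.$$
For uniform $H$,
$$\mathbb E\big[\{1+(2a-1)vH\}\{H-(2a-1)v\}\big]=0 .$$
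The last action and reward of each block are therefore independent fair bits. In both experiments, the entire observed trajectory consists of independent fair bits.

The calculation in Step 3 of Lemma 6 gives $\pi_e(h)\varrho(h)=(1-\lambda)\pi(h)/N$. The second value is thus
$$\frac12+\frac14\sum_h\pi_e(h)\varrho(h)(h-v)=\frac12-\frac{(1-\lambda)v}{4N},\qquad N\le2 .$$
With $\lambda=(\alpha+\gamma)/2$, every assumption except Assumption 4 holds. Repeating the construction with $\lambda=0$ makes every epoch a refresh. The next state is then independent of the reward, and every assumption except Assumption 5 holds once $v_0$ is small enough. ∎

## References

- Abraham, K., Gassiat, E. and Naulet, Z. (2023). Fundamental limits for learning hidden Markov model parameters. *IEEE Trans. Inform. Theory* 69.
- Bennett, A. and Kallus, N. (2024). Proximal reinforcement learning: efficient off-policy evaluation in partially observed Markov decision processes. *Operations Research* 72.
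- CausalSmith (2026). Public manuscript on the minimax rate for a binary hidden state. causalsmith.org/papers/stat_pomdp_binaryhidden_rate_v1.
- Flanders, W. D. et al. (2011). A method for detection of residual confounding in time-series and other observational studies. *Epidemiology* 22.
- Graham, E. and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.
- Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.
- Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.* 51.
- Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research* 70.
- Kallus, N. and Zhou, A. (2020). Confounding-robust policy evaluation in infinite-horizon reinforcement learning. *NeurIPS*.
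- Kausik, C., Lu, Y., Tan, K., Makar, M., Wang, Y. and Tewari, A. (2024). Offline policy evaluation and optimization under confounding. *AISTATS*; arXiv:2211.16583.
- Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.
- Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.
- Nair, Y. and Jiang, N. (2021). A spectral approach to off-policy evaluation for POMDPs. arXiv:2109.10502.
- Shi, C., Uehara, M., Huang, J. and Jiang, N. (2022). A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. *ICML*.
- Tennenholtz, G., Shalit, U. and Mannor, S. (2020). Off-policy evaluation in partially observable environments. *AAAI*.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
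- Wang, P., Huang, Q., Huang, J. and Zhou, Y. (2026). Simultaneous inference for proximal causal learning with weak proxies. arXiv:2605.09257.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
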